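# WHICH LOCAL $M$-ESTIMATORS BASED ON SQUARED RESIDUALS ESTIMATE THE CONDITIONAL VARIANCE?

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A conditional variance may be estimated by local location-type $M$-regression of squared residuals. We ask which fixed scores $\psi$, of at most linear growth, make this method Fisher consistent at every value of the variance. If the squared error has a nonincreasing density, the right half of $\psi$ is arbitrary and determines the left half through a positive integral operator. A score with finite slope at the origin that works for two different normal scale mixtures, each with more than two moments, must be linear. For normal errors and a variance ranging over $[1,R]$, we find the limit, as $R\to\infty$, of the best worst-case efficiency at relative gross-error sensitivity $3R^p$. It increases strictly from $0.5405\ldots$ at $p=0$ to $1$ at $p=1$.

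**1. Introduction.** Suppose that a stationary sequence $\{(X_i,Y_i)\}$ obeys

$$(1.1)\qquad Y_i=m(X_i)+\sigma(X_i)\varepsilon_i,$$

where $\varepsilon_i$ is independent of $X_i$ and has mean zero and variance one. Fan and Yao [**6**] estimated $\sigma^2(\cdot)$ by local linear regression of squared residuals. To resist outliers, Wang and Tang [**17**] replaced least squares in that regression by a loss $\rho$ with derivative $\psi$, following the local $M$-estimators of the mean in [**2, 5**].

Their Assumption 4 is a centering condition. Once the error in estimating $m$ is neglected, it reads

$$(1.2)\qquad E\psi\big(s(\varepsilon^2-1)\big)=0,\qquad s=\sigma^2(x).$$

In mean regression, symmetry supplies such a condition. Here $\varepsilon^2-1$ is skewed, and $s$ is the unknown, so one function $\psi$ has to satisfy a continuum of equations. Huber's score, which is put forward in [**17**, Remark 2.1], satisfies none of them when the errors are normal. This raises three questions. Which scores satisfy them all? Can one score serve more than one error law? How efficient can a robust solution be?

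The closest earlier results concern large classes of distributions. Savage [**16**] showed that squared error is the only loss of the prediction error that elicits the mean over such a class. Patton [**14**] gave the counterpart for volatility forecasts and computed the distortions caused by several familiar losses. Fissler and Ziegel [**8**] treated other invariant losses, and Dimitriadis et al. [**4**] carried such characterizations over to $M$-estimation. As pointed out in [**4**], these results rely on the class of distributions being rich. They do not apply to one or two scale families, for which, to our knowledge, the questions above have not been studied.

We answer them for scores of at most linear growth. For a single unimodal error law with mode zero, we describe all solutions of (1.2). They include many bounded monotone ones. For scores with finite slope at the origin, we show that the rich class in the theorems of Savage and Patton can be replaced by the scale families of *any two* normal scale mixtures with more than two moments. For instance, only least squares works for both standardized $t_5$ and $t_6$ errors. For normal errors, we find the exact asymptotic exchange between efficiency and robustness. In particular, no bounded solution can guarantee an efficiency above $54.06\%$ at all values of the variance.

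Other routes to robustness are available and are not subject to these limits. Härdle and Tsybakov [**11**] and Boente et al. [**1**] used scale-type estimating equations. Wang et al. [**18**], building on Catoni [**3**], let Huber's threshold grow with the sample size. Our subject is the criterion of [**17**] with a fixed loss.

Section 2 fixes the terminology and conditions, and Section 3 states the theorems. Section 4 proves them, and Section 5 discusses their scope.

**2. Calibrated scores and assumptions.** Fix a point $x_0$, a kernel $K$, a bandwidth $h$ and a preliminary estimator $\widehat m$. Put $T_i=(X_i-x_0)/h$ and $\mathbf K_i=K(T_i)(1,T_i)^T$. The local $M$-estimator $(\widehat a,\widehat b)$ of $\sigma^2(x_0)$ and its derivative $\dot\sigma^2(x_0)$ solves

$$(2.1)\qquad \sum_{i=1}^n\psi\big([Y_i-\widehat m(X_i)]^2-a-b(X_i-x_0)\big)\mathbf K_i=0.$$

Write $W=\varepsilon^2-1$. A *score* is a Borel function with $|\psi(t)|\le C(1+|t|)$. It is *calibrated* on a set of levels $s>0$ if $E\psi(sW)=0$ on that set. If no set is named, all levels are meant. A score is *regular* if it is bounded, Lipschitz and nondecreasing, with $t\psi(t)>0$ for $t\neq0$.

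**Assumption 1.** The variable $\varepsilon^2$ has a nonincreasing density $f$ on $(0,\infty)$.

**Assumption 2.** The variable $\varepsilon^2$ has a completely monotone density, that is, $f(x)=\int e^{-\lambda x}\,\Xi(d\lambda)$ for a positive measure $\Xi$ on $(0,\infty)$. Moreover, $E|\varepsilon|^{2+\delta}<\infty$ for some $\delta>0$.

Assumption 1 holds whenever $\varepsilon$ has a unimodal density with mode zero. Since $x^{-1/2}e^{-cx}$ is completely monotone, Assumption 2 covers all mixtures of nondegenerate centered normal laws with more than two moments. These include the normal, Student, Laplace and logistic laws, standardized to variance one.

**Remark 2.1.** It is well known that robust location estimators miss the mean of a skewed law. Here this happens at every level. Let $f$ be strictly decreasing on $(0,\infty)$ and zero elsewhere. Let $\psi$ be continuous and odd, with $\psi(t)/t$ nonincreasing and nonconstant on $(0,\infty)$, as for the scores of Huber, Hampel and Tukey. Since $EW=0$,

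$$E\psi(sW)=\int_0^\infty\{\psi(sw)-w\psi(s)\}\{f(1+w)-f(1-w)\}\,dw<0,$$

because the two factors have opposite signs on each side of $w=1$.

The remaining assumptions are used only in Theorem 3.4. Let $s_0=\sigma^2(x_0)>0$ and $\Delta_n(u)=(\widehat m-m)(x_0+hu)$.

**Assumption 3.**

(i) $\{(X_i,\varepsilon_i)\}$ is strictly stationary and $\alpha$-mixing, with $\alpha(j)=O(j^{-2})$.

(ii) The density $p_X$ of $X_i$ and the function $\sigma^2$ are continuous and positive at $x_0$. The pairs $(X_0,X_j)$, $j\ge1$, have densities that are uniformly bounded near $(x_0,x_0)$.

(iii) $K$ is a continuous probability density supported in $[-1,1]$. Also $h\to0$, $nh\to\infty$ and $\sup_{|u|\le1}|\Delta_n(u)|=o_p(1)$.

**Assumption 4.** The error $\varepsilon_i$ is symmetric and independent of $\big(X_i,(X_j,\varepsilon_j)_{j<i}\big)$. The second derivative $\ddot\sigma^2(x_0)$ exists, $nh^5=O(1)$, and $\sqrt{nh}\,\Delta_n$ is tight in $C[-1,1]$.

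**3. Main results.** Define

$$A(z)=\int_0^\infty w^zf(1+w)\,dw,\qquad B(z)=\int_0^1w^zf(1-w)\,dw,\qquad \kappa=P(\varepsilon^2>1).$$

Then $A(0)=\kappa$, $B(0)=1-\kappa$ and $A(1)=B(1)$. For $q\ge0$ with $A(q)<\infty$, the power function

$$\psi_q(t)=\frac{t^q}{A(q)}1_{\{t>0\}}-\frac{|t|^q}{B(q)}1_{\{t<0\}}$$

satisfies (1.2) at all levels. The case $q=1$ is least squares and the case $q=0$ is quantile regression. The first theorem gives all calibrated scores.

**Theorem 3.1.** *Under Assumption 1, there is a unique finite positive measure $\Lambda$ on $(0,\infty)$ such that*

$$(3.1)\qquad \int v^z\,\Lambda(dv)=\frac{A(z)}{B(z)},\qquad 0\le z\le1.$$

*For $0<R\le\infty$, a score $\psi$ is calibrated on $(0,R)$ if and only if*

$$(3.2)\qquad \psi(-t)=-\int\psi(tv)\,\Lambda(dv)\quad\text{for almost every }t\in(0,R).$$

Given a function on $(0,\infty)$ of at most linear growth, we define its *completion* by setting $\psi(0)=0$ and imposing (3.2) for every $t>0$. The measure $\Lambda$ is positive, with mass $\kappa/(1-\kappa)$ and first moment one. Hence the completion of the right half of a regular score is again regular. Huber's treatment of large residuals can therefore be kept, and the corrected loss is still convex. An explicit regular calibrated score is given, for $c,t>0$, by

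$$\psi(t)=E[\min(t|W|,c);W<0],\qquad \psi(-t)=-E[\min(tW,c);W>0].$$

Such corrections depend on the error law. The next theorem shows that they must.

**Theorem 3.2.** *Let two error laws satisfy Assumption 2, with densities $f_1\ne f_2$ of $\varepsilon^2$. Suppose that a score $\psi$ is calibrated for both on some interval $(0,R)$, $0<R\le\infty$, and that $\psi(t)/t$ has a finite limit $c$ as $t\downarrow0$. Then $\psi(t)=ct$ for almost every $t>-R$.*

**Remark 3.1.** Neither the slope condition nor the growth condition can be deleted. For fixed $q\geq 0$, the ratio $A(q)/B(q)$ is a continuous real function on the two-parameter family of two-component normal scale mixtures with variance one. It cannot be injective, so some $\psi_q$ satisfies (1.2) for two such laws. For $q<1$ this function violates only the slope condition, and for $q>1$ only the growth condition.

Now let $\varepsilon$ be standard normal. Put $G_1(s)=E\psi'(sW)$, $G_2(s)=E\psi^2(sW)$ and $D(s)=\frac12E[\psi(sW)W]$. For Lipschitz $\psi$, Stein's identity gives

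$$D(s)=sG_1(s)+s\frac{d}{ds}E\psi(sW),$$

so $D(s)=sG_1(s)$ on any interval of calibration. The asymptotic variance of $\widehat a$ is proportional to $G_2/G_1^2$, which equals $2s^2$ for least squares; see [**17**] and Theorem 3.4. For any score with $D(s)>0$ we therefore define

$$\operatorname{eff}_\psi(s)=\frac{2D(s)^2}{G_2(s)},\qquad \operatorname{ges}_\psi(s)=\frac{\sup_{t\ge-s}|\psi(t)|}{D(s)}.$$

The first is the efficiency relative to the estimator of [**6**]. The second is the gross-error sensitivity [**10**] of the variance step, divided by $s$.

Let $\mathcal E^*(R,\gamma)$ be the supremum of $\inf_{1\le s\le R}\operatorname{eff}_\psi(s)$ over all scores that are calibrated on $[1,R]$ and satisfy $D>0$ and $\operatorname{ges}_\psi\le\gamma$ there. Any compact interval of levels reduces to this form by a change of units. The efficiency of $\psi_p$ is

$$\mathcal E(p)=\frac{\{A(p+1)/A(p)+B(p+1)/B(p)\}^2}{2\{A(2p)/A(p)^2+B(2p)/B(p)^2\}}.$$

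**Theorem 3.3.** *Let $\varepsilon$ be standard normal, and let $0\le p\le1$.*

(i) *The function $\mathcal E$ increases strictly on $[0,1]$, from $\mathcal E(0)=\{\pi e\,\kappa(1-\kappa)\}^{-1}=0.5405\ldots$ to $\mathcal E(1)=1$.*

(ii) *If $\gamma_R\ge3$ and $\log\gamma_R/\log R\to p$, then*

$$\lim_{R\to\infty}\mathcal E^*(R,\gamma_R)=\mathcal E(p).$$

*The limit is the same if only regular scores calibrated at all levels are admitted.*

(iii) *If a score is calibrated with $D>0$ on $[1,\infty)$ and $|\psi(t)|\le C(1+t^p)$ for $t>0$, then $\inf_{s\ge1}\operatorname{eff}_\psi(s)\le\mathcal E(p)$.*

The upper bounds allow redescending and oscillating scores. Numerically, $\mathcal E(1/2)\approx0.888$. For large $R$, a guaranteed efficiency of $90\%$ thus costs a sensitivity greater than $\sqrt R$.

The last theorem, whose proof follows standard lines, links calibration to the estimator itself. With $\mathbf u=(1,u)^T$, let

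$$U=\int\mathbf u\mathbf u^TK(u)\,du,\qquad V=\int\mathbf u\mathbf u^TK^2(u)\,du,\qquad \mathbf k=\int u^2\mathbf uK(u)\,du.$$

**Theorem 3.4.** *Let $\psi$ be regular, and let Assumptions 1 and 3 hold.*

(i) *With probability tending to one, (2.1) has a solution. Any solution satisfies $(\widehat a,h\widehat b)\xrightarrow{P}(a_0,0)$, where $a_0$ is the unique zero of $a\mapsto E\psi(s_0\varepsilon^2-a)$. Thus $\widehat a$ is consistent if and only if $\psi$ is calibrated at $s_0$.*

(ii) *If Assumption 4 also holds and $\psi$ is calibrated near $s_0$, then*

$$\sqrt{nh}\left[\begin{pmatrix}\widehat a-s_0\\ h[\widehat b-\dot\sigma^2(x_0)]\end{pmatrix}-\frac{h^2\ddot\sigma^2(x_0)}2U^{-1}\mathbf k\right]\xrightarrow{D}\mathcal N\left(0,\frac{G_2(s_0)}{G_1^2(s_0)p_X(x_0)}U^{-1}VU^{-1}\right).$$

**4. Lemmas and proofs.** For finite measures on $(0,\infty)$, let $\mu\star\nu$ be the image of $\mu\otimes\nu$ under multiplication. Let $\mu_+$ and $\mu_-$ have densities $f(1+w)$ and $f(1-w)1_{\{w<1\}}$, and let $\mathcal U$ be the uniform law on $(0,1)$.

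The first lemma combines two classical facts: Khinchin's representation of monotone densities, and the existence of the potential measure of a subordinator.

**Lemma 4.1.** *Under Assumption 1, there are finite positive measures $\nu_1$ on $(0,\infty)$ and $\nu_2$ on $(0,1]$ such that $\mu_+=\mathcal U\star\nu_1$ and $\mathcal U=\mu_-\star\nu_2$. Consequently, $\Lambda=\nu_1\star\nu_2$ satisfies $\mu_+=\mu_-\star\Lambda$, and (3.1) holds for every $z\ge0$ with $A(z)<\infty$.*

*Proof of Lemma* 4.1. Take $f$ right-continuous and put $\nu_1(dv)=-v\,d_vf(1+v)$. The density of $\mathcal U\star\nu_1$ at $w$ is $\int_{(w,\infty)}v^{-1}\nu_1(dv)=f(1+w)$.

Next, $g(y)=f(1-e^{-y})$ is nonincreasing on $(0,\infty)$. For $\zeta>0$,

$$\Phi(\zeta):=\zeta B(\zeta-1)=\zeta\int_0^\infty e^{-\zeta y}g(y)\,dy=g(\infty)+\int_{(0,\infty)}(1-e^{-\zeta y})\,(-dg(y)).$$

So $\Phi$ is positive and has a completely monotone derivative. By [**7**, Section XIII.4], $1/\Phi$ is then completely monotone, and is the Laplace transform of a positive measure $\Pi$ on $[0,\infty)$. Let $\nu_2$ be the image of $e^{-y}\Pi(dy)$ under $y\mapsto e^{-y}$. Then

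$$\int v^z\,\nu_2(dv)=\frac1{(z+1)B(z)},\qquad z\ge0.$$

Hence $\mu_-\star\nu_2$ is a measure on $(0,1)$ with the moments of $\mathcal U$, and so equals $\mathcal U$. The last assertion follows from Tonelli's theorem. $\square$

The next lemma uses the classical principle that a meromorphic function preserving a half-plane is determined, up to a constant factor, by its zeros and poles [**13**, Chapter VII].

**Lemma 4.2.** *Among densities satisfying Assumption 2, the measure $\Lambda$ determines $f$.*

*Proof of Lemma* 4.2. For $0\le z\le1$ we have

$$A(z)=\Gamma(z+1)H(z),\qquad H(z)=\int\lambda^{-z-1}e^{-\lambda}\,\Xi(d\lambda).$$

Since $\int\lambda^{-2}\,d\Xi=1$ and $\int e^{-\lambda/2}\,d\Xi<\infty$, the function $H$ is analytic for $\operatorname{Re}z<1$. It is positive on $(-\infty,1)$.

Also $f(1-w)=\sum_kc_kw^k$ on $(0,1)$, with $c_k=\int\lambda^ke^{-\lambda}\,d\Xi/k!>0$. Therefore

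$$B(z)=\sum_{k\ge0}\frac{c_k}{z+k+1}.$$

The series converges at $z=0$, so it extends $B$ meromorphically to $\mathbb C$. The extension is positive on $(-1,\infty)$, and $\operatorname{Im}B(z)\cdot\operatorname{Im}z<0$ off the real axis.

Suppose that $f_1$ and $f_2$ have the same $\Lambda$, and put $Q=B_1/B_2$. Then $Q=H_1/H_2$ on $(0,1)$, and hence for $\operatorname{Re}z<1$. It follows that $Q$ is analytic and positive at every real point. Off the real axis, $B_1(z)$ and $B_2(z)$ lie in the same open half-plane, so $Q(z)\notin(-\infty,0]$.

Thus $Q$ is entire and omits a half-line. Liouville's theorem, applied to $1/(1+\sqrt Q)$, shows that $Q$ is constant. Now $A_1=QA_2$ and $B_1=QB_2$, and $A_j(0)+B_j(0)=1$ gives $Q=1$. Uniqueness of Mellin transforms yields $f_1=f_2$. $\square$

In Lemmas 4.3–4.5, $\varepsilon$ is standard normal, so that $f(x)=(2\pi x)^{-1/2}e^{-x/2}$.

**Lemma 4.3.** *We have $\mathcal E'(p)>0$ for $0\le p<1$.*

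*Proof of Lemma* 4.3. By Hölder's inequality, $A$ and $B$ are strictly log-convex on $(-1,\infty)$. Because $\Lambda$ is positive, their ratio $\ell=A/B$ is also log-convex on $[0,\infty)$, and $\ell(1)=1$. Put

$$x=\frac{A(p+1)}{\sqrt{A(2p)}},\qquad y=\frac{B(p+1)}{\sqrt{B(2p)}},\qquad \theta=\arctan\frac{\ell(p)}{\sqrt{\ell(2p)}}.$$

Then $\sqrt{2\mathcal E(p)}=x\cos\theta+y\sin\theta$, whose derivative is

$$(4.1)\qquad x'\cos\theta+y'\sin\theta+\theta'\,(y\cos\theta-x\sin\theta).$$

Since $p\le2p<p+1$, log-convexity gives $x'>0$, $y'>0$ and $\theta'\le0$. The points $2p$ and $1$ lie in $[p,p+1]$ and have the same sum as its endpoints. Hence

$$\frac{x\sin\theta}{y\cos\theta}=\frac{\ell(p)\ell(p+1)}{\ell(2p)\ell(1)}\ge1.$$

So the last term of (4.1) is nonnegative, and (4.1) is positive. $\square$

We next average over the level, in the spirit of the Hunt–Stein argument [**12**, Chapter 8]. Write $\Psi_y=\psi(e^yW)$, let $\|\cdot\|$ be the $L^2(P)$ norm, and put $q_+=\max(q,0)$.

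**Lemma 4.4.** *For each $q\in[-1/2,1]$ there is a constant $C_q$ such that every score calibrated on $[e^{y_1},e^{y_2}]$ satisfies*

$$\int_{y_1}^{y_2}e^{-qy}\Big\{E[\Psi_yW]-\sqrt{2\mathcal E(q_+)}\,\|\Psi_y\|\Big\}\,dy\le C_q\big(e^{-qy_1}\|\Psi_{y_1}\|+e^{-qy_2}\|\Psi_{y_2}\|\big).$$

*Proof of Lemma* 4.4. We first find a function $\phi$ of at most linear growth and a constant $c_0$ such that $\|\phi(W)\|^2\le2\mathcal E(q_+)$ and $r(w)=w-\phi(w)-c_0$ satisfies

$$(4.2)\qquad E[r(W)|W|^q;W>0]=E[r(W)|W|^q;W<0]=0.$$

If $q\ge0$, let $\phi(W)$ be the orthogonal projection of $W$ on $\psi_q(W)$. Its squared norm is $2\mathcal E(q)$. Orthogonality says that

$$\frac{E[(W-\phi(W))|W|^q;W>0]}{A(q)}=\frac{E[(W-\phi(W))|W|^q;W<0]}{B(q)},$$

and we take $c_0$ to be this common value.

If $q<0$, take $c_0=0$. Let $\phi$ equal $A(q+1)/A(q)$ for $w>0$ and $-B(q+1)/B(q)$ for $w<0$. Both ratios increase with $q$ by log-convexity. Hence $\|\phi(W)\|^2\le A(1)^2/A(0)+B(1)^2/B(0)=2\mathcal E(0)$.

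In either case, calibration and the Cauchy–Schwarz inequality bound the expression in braces by $E[\Psi_yr(W)]$.

Let $F(w)=r(w)f(1+w)$ for $w>-1$, and $F(w)=0$ otherwise. By (4.2), for $w\ne0$,

$$k(w):=\int_0^1u^qF(uw)\,du=-\int_1^\infty u^qF(uw)\,du.$$

The second form shows that $k(w)=0$ for $w\le-1$. We claim that

$$(4.3)\qquad |k(w)|\le C(1+|w|)f(1+w),\qquad w>-1.$$

For $-1<w\le1$, use the first form and $f(1+uw)\le Cf(1+w)$, $0\le u\le1$. For $w>1$, use the second form and $f(1+uw)\le e^{-(u-1)/2}f(1+w)$, $u\ge1$.

Finally, $\int_0^vu^qF(tu)\,du=v^{q+1}k(tv)$. Fubini's theorem and the substitutions $t=e^yw$, $u=e^{-y}$ therefore give

$$\int_{y_1}^{y_2}e^{-qy}E[\Psi_yr(W)]\,dy=\int\psi(t)\int_{e^{-y_2}}^{e^{-y_1}}u^qF(tu)\,du\,dt=J(y_1)-J(y_2),$$

where $J(y)=e^{-qy}\int\psi(e^yw)k(w)\,dw$. By (4.3), $|J(y)|\le C_qe^{-qy}\|\Psi_y\|$. $\square$

Put $N(y)=\|\Psi_y1_{\{W>0\}}\|$. The following lemma says that high efficiency forces the right half of the score to grow.

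**Lemma 4.5.** *Let $0\le p\le1$, $\mathcal E_0>\mathcal E(p)$ and $L_j\to\infty$. For each $j$, let a score be calibrated on $[1,e^{L_j}]$, with $D>0$ and efficiency at least $\mathcal E_0$ there, and let $N_j$ be its function $N$. Then, with an absolute constant $C_0$,*

$$(4.4)\qquad 0<N_j(y)\le\|\Psi_y\|\le C_0N_j(y),\qquad 0\le y\le L_j,$$

*and $\limsup_jL_j^{-1}\log\{N_j(L_j)/N_j(0)\}>p$.*

*Proof of Lemma* 4.5. The hypothesis means that $E[\Psi_yW]\ge\sqrt{2\mathcal E_0}\,\|\Psi_y\|>0$. By Lemma 4.3, $2\mathcal E_0>2\mathcal E(0)>1$. Splitting according to the sign of $W$, we obtain

$$\|\Psi_y\|\le E[\Psi_yW]\le\sqrt2\,N_j(y)+\sqrt{B(2)}\,\|\Psi_y\|.$$

Since $B(2)<1$, this proves (4.4).

Suppose that the upper limit is at most $p$. The function $e^yN(y)^2=\int_0^\infty\psi^2(t)f(1+te^{-y})\,dt$ is nondecreasing. Hence so is

$$g_j(\tau)=\frac\tau2+\frac1{L_j}\log\frac{N_j(L_j\tau)}{N_j(0)},\qquad 0\le\tau\le1.$$

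By Helly's theorem, we may assume that $g_j$ converges pointwise to a nondecreasing $g$ with $g(0)=0$ and $g(1)\le p+1/2$. Because $\int_0^1g'\le p+1/2$, there is $\tau_0\in(0,1)$ at which $g'(\tau_0)=q+1/2$ for some $q\in[-1/2,p]$. Define

$$M_j(u)=e^{-qu}\frac{N_j(L_j\tau_0+u)}{N_j(L_j\tau_0)},\qquad I_j(t)=\int_{-t}^tM_j(u)\,du.$$

By Lemma 4.3, $\mathcal E(q_+)\le\mathcal E(p)<\mathcal E_0$. Lemma 4.4 and (4.4) then give a constant $c>0$, independent of $j$, such that

$$cI_j(t)\le M_j(t)+M_j(-t)=I_j'(t)$$

for almost every $t\le L_j\min(\tau_0,1-\tau_0)$. Monotonicity gives $M_j(u)\ge e^{-3u/2}$ for $u\ge0$, so $I_j(1)\ge e^{-3/2}$. For every small $\eta>0$ and all large $j$, it follows that

$$(4.5)\qquad I_j(\eta L_j)\ge e^{-3/2}e^{c(\eta L_j-1)}.$$

On the other hand, $L_j^{-1}\log M_j(L_j\tau)=g_j(\tau_0+\tau)-g_j(\tau_0)-(q+\tfrac12)\tau$. Bound the monotone function $g_j$ by its values on a finite grid, let $j\to\infty$, and then refine the grid. This gives

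$$\limsup_j\sup_{|\tau|\le\eta}\frac{\log M_j(L_j\tau)}{L_j}\le\sup_{|\tau|\le\eta}\big\{g(\tau_0+\tau)-g(\tau_0)-(q+\tfrac12)\tau\big\}=o(\eta).$$

Thus, for a small fixed $\eta$ and all large $j$, $I_j(\eta L_j)\le2\eta L_je^{c\eta L_j/2}$. This contradicts (4.5). $\square$

*Proof of Theorem* 3.1. Lemma 4.1 provides $\Lambda$, and its Mellin transform determines it. Put $d(t)=\psi(-t)+\int\psi(tv)\,\Lambda(dv)$, which has at most linear growth. Since $\mu_+=\mu_-\star\Lambda$,

$$E\psi(sW)=\int d(sw)\,\mu_-(dw).$$

The measure $\mu_-$ is absolutely continuous and lives on $(0,1)$, so (3.2) implies calibration on $(0,R)$.

Conversely, suppose that the integral vanishes for all $s<R$. Replace $s$ by $sv$ and integrate against $\nu_2(dv)$, which lives on $(0,1]$. As $\mu_-\star\nu_2=\mathcal U$, we get $s^{-1}\int_0^sd(t)\,dt=0$ for all $s<R$. This is (3.2). $\square$

*Proof of Theorem* 3.2. Let $P_j(t)=\int\psi(tv)\,\Lambda_j(dv)$, $j=1,2$. By Theorem 3.1, $P_1=P_2$ almost everywhere on $(0,R)$. We first extend this to all $t>0$.

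Under Assumption 2, the density of $\nu_1$ is $\int\lambda^2ve^{-\lambda v}\,\lambda^{-1}e^{-\lambda}\,\Xi(d\lambda)$, a scale mixture of the density $xe^{-x}$. Hence

$$P_j(t)=\int P_0(tv)\,\xi_j(dv),\qquad P_0(t)=t^{-2}\int_0^\infty\psi(x)xe^{-x/t}\,dx,$$

where $\xi_j$ is a finite measure with finite first moment. In the sector $|\arg t|<\pi/3$, the function $P_0$ is analytic and bounded by $C(1+|t|)$. So $P_1$ and $P_2$ are analytic there, and they agree on $(0,\infty)$.

The function $g(y)=e^{-y}\psi(e^y)-c$ is bounded and tends to zero as $y\to-\infty$. Let $\eta$ be the image of the signed measure $v(\Lambda_1-\Lambda_2)(dv)$ under $v\mapsto\log v$. Its total mass is zero, so

$$(4.6)\qquad \int g(y+u)\,\eta(du)=e^{-y}(P_1-P_2)(e^y)=0,\qquad y\in\mathbb R.$$

By Lemma 4.2, $\eta\ne0$. By Lemma 4.1, both $\Lambda_j$ have finite moments of orders $0$ and $1+\delta/2$ for some $\delta>0$. Therefore $\widetilde\eta(\omega)=\int e^{i\omega u}\eta(du)$ is analytic in a strip around the real axis, and its real zeros are isolated.

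We finish with the usual argument from Tauberian theory [**15**, Chapter 9]. Equation (4.6) says that $\widetilde\eta\,\widehat g=0$ as a tempered distribution, so $\widehat g$ is supported on those zeros. Let $\chi$ be a Schwartz function whose Fourier transform has compact support. Then $g*\chi$ is bounded and has finite spectrum, so it is a trigonometric polynomial. It tends to zero at $-\infty$, and hence vanishes identically.

Such $\chi$ are dense in $L^1$, so $g=0$ almost everywhere. Thus $\psi(t)=ct$ for almost every $t>0$. Then $P_1(t)=ct$, and (3.2) gives the assertion on $(-R,0)$. $\square$

*Proof of Theorem* 3.3. Part (i) follows from Lemma 4.3, together with $A(1)=\sqrt{2/(\pi e)}$ and $\kappa=0.31731\ldots$. In part (iii) we have $N(y)\le Ce^{py}$ for $y\ge0$, so Lemma 4.5 excludes an infimum greater than $\mathcal E(p)$.

For the upper bound in (ii), suppose that $\mathcal E^*(R_j,\gamma_{R_j})>\mathcal E_0>\mathcal E(p)$ along a sequence $R_j=e^{L_j}\to\infty$. Choose admissible scores with efficiency at least $\mathcal E_0$ on $[1,R_j]$. By (4.4),

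$$N_j(L_j)\le\sup_{t>0}|\psi(t)|\le\gamma_{R_j}D(1)\le\gamma_{R_j}\|\Psi_0\|\le C_0\gamma_{R_j}N_j(0).$$

This contradicts Lemma 4.5.

For the lower bound, take $0\le q<p$, or $q=0$ if $p=0$. For $M\ge1$, let $\psi$ be the completion of $\min\{Mt,\,t^q,\,(MR)^q\}$. It is regular and calibrated. For $1\le s\le R$ and $w>0$,

$$\min\{Mw,\,w^q,\,M^q\}\le s^{-q}\psi(sw)\le w^q.$$

Since $\Lambda$ is positive, (3.2) transfers these bounds to the left half. The completion of $w^q$ is $A(q)\psi_q$. By dominated convergence,

$$\|s^{-q}\psi(sW)-A(q)\psi_q(W)\|\to0\quad\text{as }M\to\infty,$$

uniformly in $R$ and $s\in[1,R]$. With the same uniformity, $\operatorname{eff}_\psi(s)\to\mathcal E(q)$ and $s^{-q}D(s)\to d_q:=\frac12A(q)E[W\psi_q(W)]>0$.

Since $\kappa<1/2$, we have $\sup|\psi|\le(MR)^q$. Fix a large $M$. If $q<p$, then $\operatorname{ges}_\psi\le2(MR)^q/d_q\le\gamma_R$ on $[1,R]$ for large $R$. If $p=0$, then $\operatorname{ges}_\psi\le3$ on $[1,R]$, because $1/d_0=2(1-\kappa)/A(1)=2.82\ldots$. Let $R\to\infty$, then $M\to\infty$, and finally $q\uparrow p$ if $p>0$. $\square$

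*Proof of Theorem* 3.4. Let $\xi_{ni}=\xi_n(X_i,\varepsilon_i)$ be uniformly bounded. By Assumption 3, the lag-$j$ covariances of $\xi_{ni}\mathbf K_i$ are $O(\min(h^2,j^{-2}))$ for $j\ge1$. Their sum, like the variance, is $O(h)$. Hence

$$(4.7)\qquad (nh)^{-1}\sum_i\{\xi_{ni}\mathbf K_i-E[\xi_{ni}\mathbf K_i]\}=o_p(1).$$

By truncation, (4.7) also holds when $|\xi_{ni}|\le C(1+|\varepsilon_i|)$.

(i) Let $S_n(\theta)$ be the left side of (2.1) divided by $nh$, where $\theta=(a,hb)^T$. Put $\bar\psi(a)=E\psi(s_0\varepsilon^2-a)$. Uniformly over $|T_i|\le1$, the squared residual differs from $s_0\varepsilon_i^2$ by at most $o_p(1)(1+\varepsilon_i^2)$. Since $\psi$ is Lipschitz, (4.7) gives, uniformly on compact sets,

$$S_n(\theta)\xrightarrow{P}S(\theta)=p_X(x_0)\int\bar\psi(\theta_1+\theta_2u)\,\mathbf uK(u)\,du.$$

The function $\bar\psi$ is continuous and nonincreasing, with $\bar\psi(0)>0>\bar\psi(\infty)$. If $a<a'$ were both zeros, then $P(a<s_0\varepsilon^2<a')=0$. Assumption 1 would force $s_0\varepsilon^2<a$ almost surely, and hence $\bar\psi(a)<0$. So the zero $a_0$ is unique.

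With $\theta_0=(a_0,0)^T$, it follows that $(\theta-\theta_0)^TS(\theta)<0$ for $\theta\ne\theta_0$. With probability tending to one, $S_n$ satisfies the same inequality on any given circle around $\theta_0$. As $-S_n$ is the gradient of a convex function, it then has a zero, and all its zeros lie inside that circle.

(ii) Put $\theta=(s_0,h\dot\sigma^2(x_0))^T+\vartheta/\sqrt{nh}$, with $\vartheta$ in a compact set. The argument of $\psi$ in (2.1) is $u_i+d_i$, where $u_i=\sigma^2(X_i)(\varepsilon_i^2-1)$ and

$$d_i=\tfrac12h^2\ddot\sigma^2(x_0)T_i^2+o(h^2)-\frac{\vartheta_1+\vartheta_2T_i}{\sqrt{nh}}-2\sigma(X_i)\varepsilon_i\Delta_n(T_i)+\Delta_n^2(T_i).$$

With probability arbitrarily close to one, $|d_i|\le\eta_{ni}:=C(1+|\varepsilon_i|)/\sqrt{nh}$ whenever $|T_i|\le1$. The function

$$\omega(t,\eta)=\sup_{0<|d|\le\eta}|\psi(t+d)-\psi(t)-\psi'(t)d|/|d|$$

is bounded and tends to zero with $\eta$ for almost every $t$. Linearizing $\psi$ changes $\sqrt{nh}\,S_n$ by at most

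$$C(nh)^{-1}\sum_i(1+|\varepsilon_i|)\,\omega(u_i,\eta_{ni})K(T_i).$$

The mean of this sum tends to zero, because the law of $sW$ has a density and is continuous in $s$ in total variation.

Symmetry gives $E[\psi'(sW)\varepsilon]=0$. By (4.7), $(nh)^{-1}\sum_i\psi'(u_i)\sigma(X_i)\varepsilon_ig(T_i)\mathbf K_i=o_p(1)$ for each $g\in C[-1,1]$. This expression is Lipschitz in $g$ with an $O_p(1)$ constant, so the convergence is uniform on compact sets. By tightness, we may take $g=\sqrt{nh}\,\Delta_n$. Applying (4.7) to the remaining terms yields, uniformly in $\vartheta$,

$$\sqrt{nh}\,S_n(\theta)=Z_n+p_X(x_0)G_1(s_0)\Big\{\tfrac12\sqrt{nh^5}\,\ddot\sigma^2(x_0)\mathbf k-U\vartheta\Big\}+o_p(1),$$

where $Z_n=(nh)^{-1/2}\sum_i\psi(u_i)\mathbf K_i$. Here $G_1(s_0)>0$, because $\psi$ is regular and $f$ is positive near $1$.

By calibration and Assumption 4, $Z_n$ is a sum of martingale differences of size $O((nh)^{-1/2})$. By (4.7), their conditional covariances sum to $p_X(x_0)G_2(s_0)V+o_p(1)$. The martingale central limit theorem [**9**, Corollary 3.1] shows that $Z_n$ is asymptotically normal with this covariance. The circle argument of part (i), with a large radius, shows that the solution $\widehat\vartheta$ is $O_p(1)$. Solving the last display for $\widehat\vartheta$ gives the assertion. $\square$

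**5. Conclusions.** For the criterion (2.1), the centering condition is a strong restriction. Under Assumption 1 it fixes half of the score. Under the hypotheses of Theorem 3.2, imposing it for a second error law leaves only least squares.

Calibration also fixes the tolerance to large outliers. By (3.2), every regular calibrated score has $\psi(-\infty)=-\kappa\psi(\infty)/(1-\kappa)$. If a fraction $\eta$ of the squared residuals is moved to infinity, the population equation has a finite root for $\eta<\kappa$ and none for $\eta>\kappa$. At the normal law this threshold is $31.7\%$, whatever the tuning constants.

The loss of efficiency in Theorem 3.3 comes from subtracting the fitted variance from the squared residual. Equations based on their ratio have an efficiency and a relative sensitivity that do not depend on the level. They reach any efficiency below one at finite sensitivity [**10**], and are therefore preferable when the variance has a wide range.

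Three limits of our results should be noted. Theorem 3.3 is proved only for normal errors. Theorem 3.2 uses an interval of levels that reaches down to zero, and we do not know whether an arbitrary interval suffices. Finally, we have not treated scores tuned from the data, or estimators that are transformed afterwards to remove their bias.
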